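# Short Lower Bound Proofs for Contextual Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of *Minimax Rates in Contextual Partial Monitoring* asserts that, in every game that is not pairwise observable, some policy class and stochastic adversary force every algorithm to suffer $\Omega(T^{2/3})$ regret. We prove this with a single moment inequality. The original argument aims at the same bound with only two policies. That stronger claim is false: in the revealing action game, the bound requires $\exp(\Omega(T^{1/3}))$ policies, which our construction matches. Two policies do suffice against *proper* algorithms, which select a policy before seeing the context. We give a short proof of this as well, in which one symmetric table replaces the original tuning of thresholds.

## 1 Introduction

A finite partial monitoring game [13] is given by a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H$ of the same shape, both known to the learner. In each of $T$ rounds, the adversary picks a context $x_t\in\mathcal X$ and an outcome $j_t\in\{1,\dots,M\}$. The learner sees $x_t$, plays an action $I_t\in\{1,\dots,N\}$, and pays $L_{I_t,j_t}$, but is told only $H_{I_t,j_t}$.

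A useful example is the *revealing action game*

$$
L=\begin{bmatrix}0&1\\1&0\\1/4&1/4\end{bmatrix},\qquad H=\begin{bmatrix}0&0\\0&0\\1&2\end{bmatrix}. \tag{1}
$$

Actions 1 and 2 guess the outcome blindly, and action 3 pays a fee to see it.

A policy maps contexts to actions. Given a class $\Pi$ of policies, let $\bar\Pi$ be $\Pi$ together with the $N$ constant policies. The regret against $\Pi$ and all fixed actions is

$$
\mathcal R_T:=\sum_{t=1}^T L_{I_t,j_t}-\min_{\pi\in\bar\Pi}\sum_{t=1}^T L_{\pi(x_t),j_t}.
$$

Our subject is Theorem 3 of [1]. It states that whenever a game is not pairwise observable (Definition 1), one can choose a policy class and a stochastic adversary so that every algorithm has $\mathbb E[\mathcal R_T]\ge CT^{2/3}$, with $C>0$ determined by $L$ and $H$.

### 1.1 Related Work

The only earlier argument we know for this theorem is in [1, Appendix D]. It builds two threshold policies, tunes three threshold parameters against a system of loss inequalities, and finishes with a relative entropy bound. The last step has a gap. A round in which the learner agrees with a policy is charged that policy's excess loss *averaged over contexts*, which presumes that the policy was selected before the context was seen. In the instance constructed there, playing action 1 on $x\le 1/2$ and action 2 on $x>1/2$ beats both policies by a constant per round.

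Our tools are classical. Drawing outcomes from a distribution at which two actions tie is the usual route to noncontextual $\sqrt T$ lower bounds; see Antos et al. [2]. Summing the resulting fluctuations over many contexts follows Ben-David, Pál and Shalev-Shwartz [7], and we estimate them by the fourth moment method [8]. Perturbing the outcomes in a direction that two actions cannot see, and charging for the other actions, is the standard $T^{2/3}$ argument [9, 6, 10], also used in [1]. Our addition to it is the table (4).

The upper bounds use EXP4 [3]. The transfer of probability in Algorithm 1 was described for the game (1) by Lattimore and Szepesvári [11], and Neu and Zhivotovskiy [12] use a similar rule for prediction with abstention. For well-specified stochastic models, contextual $\sqrt T$ rates under local observability appear in [5, 4].

### 1.2 Our Contributions

Section 3 shows what no proof can achieve. In the game (1), a $T^{2/3}$ lower bound against all algorithms requires $\log|\Pi|=\Omega(T^{1/3})$. The gap in [1] therefore cannot be closed by choosing a better pair of policies.

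Section 4 contains the lower bounds, whose proofs do not depend on Section 3. Theorem 2 is Theorem 3 of [1] as stated, for every algorithm and every horizon. Theorem 3 below is the two-policy version for proper algorithms. It yields the characterization proposed in [1] for these algorithms (Corollary 1).

**Notation** We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all ones vector, and $v(j)$ for a coordinate. Inequalities and absolute values of vectors are coordinatewise. A distribution in the simplex $\triangle_M$ is *positive* if all its coordinates are. For relative entropy we use the chain rule, the data processing inequality, and the bounds [14, Chapter 2]

$$
2\,\mathrm{TV}(P,Q)^2\le \mathrm{KL}(P\|Q)\le\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{Q(\omega)}. \tag{2}
$$

## 2 Partial Monitoring with Context

**The Loss Structure** Let $\ell_i\in\mathbb R^M$ be row $i$ of $L$. The cell $C_i$ is the set of $p\in\triangle_M$ at which $\ell_i^\top p=\min_k\ell_k^\top p$. Cells are closed and convex, and they cover $\triangle_M$. An action is *degenerate* if its cell is strictly contained in another cell. We need one standard fact.

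**Lemma 1.** *The cell of a non-degenerate action $i$ contains a positive distribution.*

*Proof.* The cell $C_i$ is nonempty, so it has a relative interior point $q$. Take positive distributions converging to $q$. Infinitely many lie in one cell $C_k$, so $q\in C_k$. The linear function $(\ell_k-\ell_i)^\top p$ is nonnegative on $C_i$ and vanishes at $q$, so it vanishes on $C_i$. Hence $C_i\subseteq C_k$, and non-degeneracy gives $C_i=C_k$. $\square$

**The Feedback Structure** The signal matrix $S_i$ has one row for each symbol in row $i$ of $H$, namely the indicator of the outcomes that produce that symbol. We identify the feedback with $Y_t=S_{I_t}e_{j_t}$. The rows of $S_i$ sum to $\mathbf 1^\top$.

**Their Interaction** Observability asks whether loss differences can be recovered from signals.

**Definition 1.** *A set $V_{i,b}$ of actions* observes *the pair $(i,b)$ if $\ell_i-\ell_b=\sum_{k\in V_{i,b}}S_k^\top v_{i,b,k}$ for some vectors $v_{i,b,k}$. A game is* globally observable *if every pair is observed by some set. It is* pairwise observable *if $\{i,b\}$ observes $(i,b)$ for all non-degenerate $i$ and $b$.*

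**Definition 2.** *An algorithm is* proper *if, in each round, it selects $f_t\in\bar\Pi$ before seeing $x_t$, possibly at random, and plays $I_t=f_t(x_t)$. It then observes both $x_t$ and $Y_t$.*

The algorithm EXP4.PM of [1] can be run properly, since it samples either a policy or a uniformly random fixed action.

## 3 Exponential Weights Algorithms

The game (1) is not pairwise observable. Actions 1 and 2 are each uniquely optimal at a vertex of the simplex, so they are non-degenerate. However, $S_1=S_2=\mathbf 1^\top$, and $\ell_2-\ell_1$ is not a multiple of $\mathbf 1$.

A learner who sees the context can still obtain the fast rate. When the policies disagree between actions 1 and 2, it moves equal mass from both to action 3, which lowers the loss and reveals the outcome.

> **Algorithm 1** EXP4 for the game (1)
>
> **Input:** $\eta\in(0,1]$. Give each $\pi\in\bar\Pi$ weight 1. For $t=1,\dots,T$:
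>
> 1. Receive $x_t$. Let $q_t(i)$ be the fraction of the weight on policies with $\pi(x_t)=i$.
> 2. Let $b_t\in\arg\max_{i\in\{1,2\}}q_t(i)$ and $m_t=\min\{q_t(1),q_t(2)\}$.
> 3. Play $I_t\sim r_t:=(1-\eta)\big(q_t+m_t(2e_3-e_1-e_2)\big)+\eta e_3$.
> 4. Set $\hat\Delta_t(i)=\mathbb 1\{I_t=3\}(L_{i,j_t}-L_{b_t,j_t})/r_t(3)$.
> 5. Multiply the weight of each $\pi$ by $\exp(-\eta\hat\Delta_t(\pi(x_t)))$.

**Theorem 1.** *Let $K=|\bar\Pi|$ be finite. The following bounds hold uniformly over sequences of contexts and outcomes.*

*(a) In the game (1), Algorithm 1 with a suitable $\eta$ has $\mathbb E[\mathcal R_T]\le\sqrt{8T\log K}$.*

*(b) In a globally observable game, some proper algorithm has $\mathbb E[\mathcal R_T]=O(T^{2/3})$. If the game is pairwise observable and $\Pi$ uses only non-degenerate actions, some proper algorithm has $\mathbb E[\mathcal R_T]=O(\sqrt T)$. The constants depend on the game and $K$.*

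The proof is in Appendix A. Part (b) gives the rates of [1, Theorem 1], without its explicit constants, and is included only for Corollary 1.

Part (a) extends to stochastic adversaries by conditioning on their draws. Hence, in the game (1), a lower bound of $CT^{2/3}$ for all algorithms forces $\log K\ge C^2T^{1/3}/8$. One must either allow a large class or restrict the learner, and the next section does each in turn.

## 4 Lower Bound

Suppose the game is not pairwise observable. After relabeling, there are non-degenerate actions 1 and 2 with

$$
d:=\ell_2-\ell_1\notin \operatorname{Im}S_1^\top+\operatorname{Im}S_2^\top=(\ker S_1\cap\ker S_2)^\perp .
$$

In particular, $d\ne0$.

### 4.1 Arbitrary Algorithms

The idea is to make two actions tie. The learner can then gain nothing in expectation, while the best policy in hindsight collects a random fluctuation at every context.

**Theorem 2.** *If a game is not pairwise observable, there are a constant $C>0$ depending only on $L$ and $H$, a policy class $\Pi$, and an i.i.d. adversary such that every algorithm has*

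$$
\mathbb E[\mathcal R_T]\ge CT^{2/3}\qquad\text{for all }T\ge1 .
$$

*If the class and adversary may depend on $T$, then $2^{\lceil T^{1/3}\rceil}$ policies suffice.*

*Proof.* The closed sets $C_1$ and $\bigcup_{k:\ell_k\ne\ell_1}C_k$ cover the connected set of positive distributions, and both meet it by Lemma 1. So some positive $p$ lies in $C_1\cap C_k$ with $\ell_k\neq\ell_1$. Let $g=\ell_k-\ell_1$. For $j\sim p$, the variable $g(j)\in[-1,1]$ has mean zero and variance $\nu\in(0,1]$.

Let $\mu$ be a fully supported distribution on a countable set $\mathcal X$. Draw $(x_t,j_t)$ i.i.d. from $\mu\times p$, and let $\Pi$ consist of all maps $\mathcal X\to\{1,k\}$. Define

$$
Z_x=\sum_{t=1}^T\mathbb 1\{x_t=x\}\,g(j_t).
$$

Since $j_t$ is independent of $I_t$ and $p\in C_1$, the learner's expected loss is at least that of action 1. The best policy in $\Pi$ improves on action 1 by $\sum_x\max\{0,-Z_x\}$. As $\mathbb E Z_x=0$, this gives $\mathbb E[\mathcal R_T]\ge\frac12\sum_x\mathbb E|Z_x|$.

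Put $s=\mathbb E Z_x^2=\nu T\mu(x)$. The summands of $Z_x$ are independent, centered, and bounded by 1, so $\mathbb E Z_x^4\le s+3s^2$. Hölder's inequality gives $s^3\le(\mathbb E|Z_x|)^2\,\mathbb E Z_x^4$, so $\mathbb E|Z_x|\ge s/\sqrt{1+3s}$. Since $1+3s\le4\max\{1,T\mu(x)\}$,

$$
\mathbb E[\mathcal R_T]\ \ge\ \frac\nu4\sum_{x}\min\Big\{T\mu(x),\sqrt{T\mu(x)}\Big\}. \tag{3}
$$

For the first claim, take $\mu(x)\propto x^{-3/2}$ on the positive integers. The normalizing sum is less than 3, so each $x\le T^{2/3}$ contributes at least $1/3$ to the sum in (3). There are at least $T^{2/3}/2$ such $x$, so $C=\nu/24$ works.

For the second claim, take $\mu$ uniform on $m=\lceil T^{1/3}\rceil\le T$ points. The sum in (3) is then $\sqrt{mT}\ge T^{2/3}$. $\square$

By Theorem 1(a), the exponent $T^{1/3}$ in the size of the class is optimal in general. The proof used the hypothesis only through $d\ne0$, so the bound for arbitrary algorithms comes from the richness of the class. The feedback becomes relevant when the learner is proper.

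### 4.2 Proper Algorithms

We want two policies that nearly tie, cannot be compared from their own feedback, and both beat every fixed action. We obtain the near tie by making the policies mirror images. We handle all fixed actions at once by prescribing the marginal law of the outcome.

**Theorem 3.** *If a game is not pairwise observable, there are a constant $C>0$ depending only on $L$ and $H$, and a class $\Pi$ of two policies using only non-degenerate actions, with the following property. For each $T\ge1$, some uniform mixture of two i.i.d. adversaries forces $\mathbb E[\mathcal R_T]\ge CT^{2/3}$ for every proper algorithm.*

*Proof.* **Defining the alternatives.** Choose $v\in\ker S_1\cap\ker S_2$ with $d^\top v=1$. Summing the rows of $S_1v=0$ gives $\mathbf 1^\top v=0$.

By Lemma 1, $d^\top q\ge0$ for some positive $q$. As $d\neq0$, it follows that $d$ has a positive coordinate. Lemma 1 also supplies a positive $p\in C_2$. We can therefore choose a small vector $u$, concentrated mostly on that coordinate, with

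$$
0<2u<p\qquad\text{and}\qquad a:=d^\top u>0 .
$$

Fix $\theta>0$ with $\theta|v|\le u/4$, and set $\epsilon=\theta T^{-1/3}$.

Let $\mathcal X=\{+1,-1,0\}$. The adversary draws a uniform sign $\sigma$ once, and then draws $(x_t,j_t)$ i.i.d. from the joint law $P_\sigma$. The following table defines $P_\sigma$ and the class $\Pi=\{\pi_+,\pi_-\}$:

$$
\begin{array}{c|ccc}
x&+1&-1&0\\\hline
P_\sigma(x,\cdot)&u+\sigma\epsilon v&u-\sigma\epsilon v&p-2u\\
\pi_+(x)&1&2&2\\
\pi_-(x)&2&1&2
\end{array} \tag{4}
$$

**Calculating the losses.** The outcome has marginal law $p\in C_2$, so every fixed action has expected loss at least $\ell_2^\top p$. The policy $\pi_\tau$ has expected loss

$$
\ell_2^\top p-d^\top(u+\sigma\tau\epsilon v)=\ell_2^\top p-a-\sigma\tau\epsilon .
$$

Thus, relative to $\pi_\sigma$, the other policy costs $2\epsilon$ and every fixed action costs at least $a+\epsilon$.

By averaging over the learner's randomness, we may assume it is deterministic. Let $n_+$, $n_-$ and $n_0$ count the rounds in which it selects $\pi_+$, $\pi_-$ and a fixed action. Under $P_\sigma$, the selection $f_t$ is independent of $(x_t,j_t)$, so

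$$
R_\sigma:=\mathbb E_\sigma[\mathcal R_T]\ \ge\ a\,\mathbb E_\sigma[n_0]+\epsilon\,\mathbb E_\sigma[T-n_\sigma]\ \ge\ 0. \tag{5}
$$

**Bounding the KL-divergence.** Let $Q_\sigma$ be the law of the observations $(x_t,Y_t)_{t\le T}$. Given the past, the law of $(x_t,Y_t)$ is described by the vectors $S_{f_t(x)}P_\sigma(x,\cdot)$ for $x\in\mathcal X$. When $f_t\in\Pi$, these do not depend on $\sigma$, because $S_1v=S_2v=0$. In any other round, data processing and (2) bound the conditional divergence by

$$
\mathrm{KL}(P_+\|P_-)\le\sum_{x=\pm1}\sum_j\frac{(2\epsilon v(j))^2}{u(j)/2}\le T^{-2/3}\sum_ju(j)\le\frac{T^{-2/3}}2 .
$$

The chain rule now gives $\mathrm{KL}(Q_+\|Q_-)\le\frac12T^{-2/3}\,\mathbb E_+[n_0]$.

**Finalizing the bound.** If $\mathbb E_+[n_0]\ge T^{2/3}$, then $R_+\ge aT^{2/3}$ by (5). Otherwise $\mathrm{TV}(Q_+,Q_-)\le1/2$ by (2). Since $n_+\in[0,T]$ is a function of the observations and $T-n_-\ge n_+$, (5) gives

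$$
R_++R_-\ \ge\ \epsilon\big(T-\mathbb E_+[n_+]+\mathbb E_-[n_+]\big)\ \ge\ \frac{\epsilon T}2=\frac\theta2\,T^{2/3}.
$$

In both cases, $\mathbb E[\mathcal R_T]=\frac12(R_++R_-)\ge\min\{a/2,\theta/4\}\,T^{2/3}$. $\square$

Combining this with Theorem 1(b) gives the characterization for proper algorithms.

**Corollary 1.** *A game is pairwise observable if and only if every finite class using only non-degenerate actions admits a proper algorithm with $O(\sqrt T)$ expected regret. If the game is globally but not pairwise observable, the worst minimax rate of proper algorithms over such classes is $\Theta(T^{2/3})$.*

## 5 Conclusion

The lower bound stated in [1] follows from a tie between two actions and a fourth moment estimate. Its two-policy strengthening is false for arbitrary algorithms, and for proper algorithms it follows from the table (4). Pairwise observability is thus necessary for the fast rate when the learner must commit to a policy before seeing the context, but it is not necessary in general.

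One question left open here concerns policies that play degenerate actions. A proper learner may have to follow such a policy, and pairwise observability says nothing about the feedback it then receives. Which condition determines the proper minimax rate for these classes?

## A Proof of Theorem 1

Fix the contexts and outcomes, and let $\mathbb E_t$ denote expectation given the past. Consider any algorithm that maintains weights by steps 1 and 5 of Algorithm 1 and plays $I_t\sim r_t$. Suppose that in every round:

1. $\mathbb E_t\hat\Delta_t(i)=L_{i,j_t}-L_{b_t,j_t}$ and $\eta|\hat\Delta_t(i)|\le1$ whenever $q_t(i)>0$;
2. $\mathbb E_t\sum_iq_t(i)\hat\Delta_t(i)^2\le A$;
3. the expected loss of $r_t$ exceeds that of $q_t$ by at most $\gamma$.

Let $W_t$ be the total weight before round $t$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, every policy $\pi$ satisfies

$$
-\eta\sum_t\hat\Delta_t(\pi(x_t))-\log K\ \le\ \log\frac{W_{T+1}}{W_1}\ \le\ \sum_t\sum_iq_t(i)\big(-\eta\hat\Delta_t(i)+\eta^2\hat\Delta_t(i)^2\big).
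$$

Take $\pi$ to be the best policy and take expectations. The terms $L_{b_t,j_t}$ cancel, leaving

$$
\mathbb E[\mathcal R_T]\le\frac{\log K}\eta+\eta AT+\gamma T. \tag{6}
$$

**Part (a).** Action 3 reveals $j_t$, so the estimate in Algorithm 1 is computable and has the required mean. Since $r_t(3)\ge\eta$, condition 1 holds. Next, $\hat\Delta_t(b_t)=0$ and $r_t(3)\ge q_t(3)+2m_t\ge1-q_t(b_t)$, so

$$
\mathbb E_t\sum_iq_t(i)\hat\Delta_t(i)^2\le\frac{1-q_t(b_t)}{r_t(3)}\le1 .
$$

The transfer of mass changes the loss by $-m_t/2$ under either outcome, so condition 3 holds with $\gamma=\eta$. Setting $\eta=\sqrt{\log K/(2T)}$ in (6) proves the claim. If this value exceeds 1, then the claimed bound exceeds $T$ and holds for any $\eta$.

**Part (b).** We use EXP4.PM of [1], keeping some exploration in both cases so that the estimates are bounded. Let $V\ge1$ bound every $\|v_{i,b,k}\|_\infty$. Take $b_t\in\arg\max_iq_t(i)$ and

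$$
r_t=(1-\gamma)q_t+\frac\gamma N\mathbf 1,\qquad \hat\Delta_t(i)=\mathbb 1\{I_t\in V_{i,b_t}\}\frac{v_{i,b_t,I_t}^\top Y_t}{r_t(I_t)} .
$$

This is proper: select a uniformly random fixed action with probability $\gamma$, and otherwise select a policy in proportion to its weight. Condition 3 is immediate. By Definition 1 the estimates have the required mean. They also satisfy $|\hat\Delta_t(i)|\le NV/\gamma$ and

$$
\mathbb E_t\sum_iq_t(i)\hat\Delta_t(i)^2\le V^2\sum_iq_t(i)\sum_{k\in V_{i,b_t}}\frac1{r_t(k)} . \tag{7}
$$

In a globally observable game, (7) is at most $N^2V^2/\gamma$. With $\gamma=T^{-1/3}$ and $\eta=\gamma^2$, condition 1 holds for large $T$, and (6) is $O(T^{2/3})$.

In the pairwise observable case, omit the degenerate constant policies from the weights. The benchmark is unchanged, because the empirical distribution of the outcomes lies in an inclusion-maximal cell. Now $q_t$ is supported on non-degenerate actions, so we may take $V_{i,b_t}=\{i,b_t\}$. Choose $\eta=T^{-1/2}$ and $\gamma=NV\eta$, which gives condition 1. For large $T$ we have $\gamma\le1/2$, so $r_t\ge q_t/2$ and $r_t(b_t)\ge1/(2N)$. Then (7) is at most $4NV^2$, and (6) is $O(\sqrt T)$. $\square$
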